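# Paulson's and the KN Procedures Are Sample Optimal for Every Fixed First-Stage Size of at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical fully sequential procedures are commonly believed to need at least order $k\log k$ observations to select the best of $k$ normal alternatives. To parallelize Paulson's procedure, Zhong et al. (2022) replace the sample variance of each pairwise difference by a sum of two marginal sample variances. We ask what this replacement costs, and find that the pairwise estimate has an unnoticed benefit. First, for bounded variances and any fixed first-stage size $n_0\ge4$, the unmodified Paulson and KN procedures use $\mathcal O(k)$ observations in expectation, whatever the means and correlations. Second, in the slippage configuration with independent alternatives and a common variance, the replacement raises this order to $k^{1+2/(n_0-1)}$, and the condition $n_0\ge 4$ cannot be dropped. Third, we take independent alternatives with bounded means and a common standard deviation no smaller than the indifference-zone parameter, and let first $k$ and then the confidence level grow. With a suitable $n_0$, the worst-case expected sample size of the KN procedure is then within a factor $e^2/(e+1)<2$ of the best possible. Finally, we give a valid procedure that keeps the linear sample size, allows common random numbers, and makes $\mathcal O(k)$ comparisons per round.

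*Key words:* ranking-and-selection, fully sequential procedures, sample optimality, unknown variances

## 1. Introduction

A ranking-and-selection (R&S) procedure uses simulation to find the alternative with the largest mean. When the number of alternatives $k$ is large, the growth of the expected total sample size in $k$ is a basic measure of efficiency. Linear growth is the best possible, and a procedure that attains it is called *sample optimal*.

The fully sequential procedures of Paulson (1964) and Kim and Nelson (2001), the latter known as KN, are the usual examples of procedures that miss this rate. They split the error probability evenly among $k-1$ comparisons, so their continuation regions widen with $k$. Li et al. (2025), summarizing Zhong and Hong (2022) and Hong et al. (2022), report that KN has order $k\log k$ and is not sample optimal. With variances estimated from $n_0$ first-stage observations the outlook seems worse, because a typical region then has length of order $k^{2/(n_0-1)}$. The known sample-optimal procedures with a fixed-precision guarantee include median elimination (Even-Dar et al. 2006), the knockout tournament (Zhong and Hong 2022), and its recent sample-reusing version (Huang et al. 2026). All of these abandon all-pairwise comparisons.

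Zhong et al. (2022) keep all-pairwise comparisons and reduce their computational cost instead. Their parallelized Paulson's procedure (PPP) replaces the sample variance $S_{ij}^2$ of a difference by $S_i^2+S_j^2$, which makes screening separable. For independent alternatives the two estimators have the same mean, and the authors expect only a slight change in the sample size.

In this paper, we ask whether the change stays slight as $k$ grows. It does not, because the original procedure is much better than has been thought. Among many alternatives, most have a rival whose first-stage residuals happen to resemble their own. For such a pair $S_{ij}^2$ is of order $k^{-2/(n_0-1)}$, which exactly cancels the growth of the region, and one of the two is soon eliminated. The procedure thus runs a tournament that nobody designed. Knowing the variances destroys this effect, and so does the replacement by $S_i^2+S_j^2$.

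To our knowledge, no linear bound was previously available for either classical procedure. Our bound for KN holds for $n_0\ge4$. It is also smaller than the bound that Huang et al. (2026) prove, for $n_0\ge8$, for their tournament. The volume argument behind it is classical in quantization (Graf and Luschgy 2000), and a similar dimension threshold governs sums of nearest-neighbor distances (Penrose and Yukich 2009). What is new is its connection with first-stage variance estimates, together with the matching lower bounds and the exact leading constant.

Section 2 describes the procedures. Section 3 proves the linear bound, Section 4 prices the replacement, and Section 5 finds the leading constant. Section 6 presents the new procedure, and Section 7 concludes.

## 2. Paulson's Procedure and Its Variants

### 2.1. Problem Formulation

The vectors $(X_{1,\ell},\dots,X_{k,\ell})$, $\ell=1,2,\dots$, are i.i.d. multivariate normal, and $k\ge2$. Alternative $i$ has mean $\mu_i$ and variance $\sigma_i^2$, and $\sigma_{ij}^2=\mathrm{Var}(X_{i,\ell}-X_{j,\ell})>0$ for $i\ne j$. Common random numbers (CRNs) are allowed unless we say otherwise. A procedure is *valid* if it selects the best alternative with probability at least $1-\alpha$ whenever the best mean exceeds all others by at least $\delta$.

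Let $Y_i(t)=\sum_{\ell\le t}X_{i,\ell}$, which is defined whether or not these observations are taken. Let $T_i$ be the number of observations taken from alternative $i$, and let $N=\sum_iT_i$.

### 2.2. The Procedures

Fix $0<\lambda<\delta$ and $n_0\ge2$, and put

$$
\nu=n_0-1,\qquad H=\Big(\frac{k-1}{\alpha}\Big)^{2/\nu}-1,\qquad h^2=\frac{\nu H}{4(\delta-\lambda)}.\tag{1}
$$

Let $S_i^2$ and $S_{ij}^2$ be the sample variances of $X_{i,\ell}$ and of $X_{i,\ell}-X_{j,\ell}$ over $\ell\le n_0$. We say that $j\neq i$ *threatens* $i$ at time $t\ge n_0$ if

$$
Y_j(t)-Y_i(t)+\lambda t>h^2S_{ij}^2.\tag{2}
$$

Each procedure screens at $t=n_0,n_0+1,\dots$. It stops when at most one alternative survives, and otherwise takes one more observation from every survivor.

- **Paulson's procedure**, in the form given by Zhong et al. (2022), removes every alternative that is threatened by a survivor of the previous round.
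- **The KN procedure** (with its usual parameter $c=1$) takes $\lambda=\delta/2$ and also requires $Y_j(t)>Y_i(t)$ for a removal. At nominal level $\alpha$ it uses $2\alpha$ in (1).
- **PPP** uses $S_i^2+S_j^2$ in place of $S_{ij}^2$ in (2). It keeps the survivor $i^*$ that maximizes $Y_i(t)-h^2S_i^2$ and removes those that $i^*$ threatens. Once there are no more survivors than workers, it samples all survivors up to $1+\max_{i\ne j}\lfloor h^2(S_i^2+S_j^2)/\lambda\rfloor$, the maximum being over survivors.

Except in Corollary 1, $\alpha$ denotes the parameter in (1). The published procedures also stop at a maximal sample size. By (4) below and its analogue for PPP, this rule is never triggered while two alternatives pass the screening against each other.

By the *standard setting* we mean that $\lambda=\delta/2$ and that the alternatives are independent with a common variance $\sigma^2$.

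## 3. Bounding the Total Sample Size

### 3.1. Main Idea

The first-stage residuals of an alternative lie in the $\nu$-dimensional space of vectors whose coordinates sum to zero. Fix an orthonormal basis of this space, and let $u_i\in\mathbb R^\nu$ be the residual vector of alternative $i$ divided by $\sqrt\nu$. Then

$$
S_i=\|u_i\|,\qquad S_{ij}=\|u_i-u_j\|,\qquad u_i\sim\mathcal N(0,\sigma_i^2I_\nu/\nu),\tag{3}
$$

and $(u_1,\dots,u_k)$ is independent of all the $Y_i(t)$ with $t\ge n_0$.

Suppose that $i$ and $j$ both survive the screening at time $t$ in Paulson's or the KN procedure. Ties have probability zero, so we may assume $Y_j(t)>Y_i(t)$. Then (2) must fail, which gives

$$
\|u_i-u_j\|^2\ge\lambda t/h^2.\tag{4}
$$

The survivors therefore form a packing in $\mathbb R^\nu$. Since $h^2$ is of order $k^{2/\nu}$, there is room for roughly $kt^{-\nu/2}$ of them, and this is summable in $t$ when $\nu>2$.

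### 3.2. A Linear Bound

Let $c_\nu=(\pi\nu)^{1/\nu}e^{1/(3\nu^2)}$.

**Lemma 1.** *(a) If a set in $\mathbb R^\nu$ has volume $V$, and the average of $\|x\|^2$ over it is at most $E$, then $V\le(2\pi eE/\nu)^{\nu/2}$.*

*(b) If $n\ge2$ points in $\mathbb R^\nu$ are pairwise at least $r$ apart and have average squared norm $M$, then $r^2n^{2/\nu}\le8c_\nu M$.*

*Proof.* For (a), integrate $e^{-\nu\|x\|^2/(2E)}$ over the set. The integral is at most $(2\pi E/\nu)^{\nu/2}$, and by Jensen's inequality it is at least $Ve^{-\nu/2}$.

For (b), averaging $r^2\le2\|u_i\|^2+2\|u_j\|^2$ over pairs gives $r^2\le4M$. The open balls of radius $r/2$ around the points are disjoint, and the average of $\|x\|^2$ over their union is at most $M+r^2/4\le2M$. By (a),

$$
\frac{n(\pi r^2/4)^{\nu/2}}{\Gamma(1+\nu/2)}\le\Big(\frac{4\pi eM}{\nu}\Big)^{\nu/2}.
$$

Stirling's bound $\Gamma(1+\nu/2)^{2/\nu}\le\nu c_\nu/(2e)$ gives the claim. □

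For $\nu\ge3$, define

$$
C_\nu=\frac{8c_\nu\nu}{\nu-2}\Big(2\log2+\frac4{\nu-2}\Big).
$$

This sequence decreases to $16\log2$, with $C_3<284$, $C_7<38.4$, $C_8<33$, and $C_9<30$.

**Theorem 1.** *Let $n_0\ge4$ and $\bar\sigma^2=\min\{\max_i\sigma_i^2,\ \frac12\max_{i\ne j}\sigma_{ij}^2\}$. For all means and correlations, Paulson's and the KN procedures satisfy*

$$
\mathbb E[N]\le k\left[n_0+\frac{C_\nu\,\bar\sigma^2}{4\lambda(\delta-\lambda)}\;\nu\Big(\alpha^{-2/\nu}-(k-1)^{-2/\nu}\Big)\right].\tag{5}
$$

*Proof.* Subtracting the same linear combination of $X_{1,\ell},\dots,X_{k,\ell}$ from every $X_{i,\ell}$ changes neither procedure. By Jung's theorem, a finite set of diameter $d$ in a Hilbert space lies within $d/\sqrt2$ of a point of its convex hull. Applying this to the centered outputs in $L^2$, we may assume that $\sigma_i^2\le\bar\sigma^2$ for all $i$.

Order the sample sizes as $T_{(1)}\ge\dots\ge T_{(k)}$, and let $M_n$ be the average of the $n$ largest $S_i^2$. If $n\ge2$ and $T_{(n)}>n_0$, then at least $n$ alternatives survive the screening at time $T_{(n)}-1$. By (4) and Lemma 1(b),

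$$
T_{(n)}\le n_0+8c_\nu\frac{h^2}{\lambda}\,n^{-2/\nu}M_n.\tag{6}
$$

This is trivial if $T_{(n)}=n_0$. It also holds for $n=1$, because $T_{(1)}=T_{(2)}$ and $M_2\le M_1$.

Let $\theta=\nu/(4\bar\sigma^2)$, so that $\mathbb Ee^{\theta S_i^2}\le2^{\nu/2}$. Jensen's inequality gives

$$
e^{\theta\mathbb EM_n}\le\frac1n\sum_{i=1}^k\mathbb Ee^{\theta S_i^2}\le\frac kn\,2^{\nu/2}.
$$

Bounding a decreasing sum by an integral, we obtain

$$
\sum_{n=1}^kn^{-2/\nu}\mathbb EM_n\le\bar\sigma^2\int_0^kx^{-2/\nu}\Big(2\log2+\frac4\nu\log\frac kx\Big)dx=\frac{C_\nu}{8c_\nu}\,\bar\sigma^2k^{1-2/\nu}.
$$

Now sum (6) over $n$, and use $Hk^{-2/\nu}\le\alpha^{-2/\nu}-(k-1)^{-2/\nu}$. □

Inequality (6) is deterministic and uses neither normality nor the indifference zone. Substituting $2\alpha$ in (5), and noting that $2^{-2/\nu}C_\nu<32$ for $\nu\ge7$, gives the following.

**Corollary 1.** *If $n_0\ge8$, the KN procedure at nominal level $\alpha<1/2$ satisfies*

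$$
\mathbb E[N]\le k\left[n_0+\frac{16(n_0-1)\max_{i\ne j}\sigma_{ij}^2}{\alpha^{2/(n_0-1)}\delta^2}\right].
$$

Theorem 2 of Huang et al. (2026) gives this bound for their tournament with $2n_0$ in place of the first term. For KN, Theorem 1 also lowers the coefficient 16 to $C_\nu/2$ for large $n_0$, and $C_\nu/2$ tends to about $5.5$. This compares the two upper bounds only, not the actual sample sizes.

## 4. Pricing the Separable Variance

Call $i$ *safe through $t$* if no alternative, surviving or not, threatens it at any time in $[n_0,t]$. For PPP we use its own version of (2). Let $U_t$ be the number of such alternatives. If $U_t\ge2$, each of them receives at least $t+1$ observations. This includes PPP with any number of workers, because two safe alternatives satisfy $\lambda t\le h^2(S_i^2+S_j^2)$, so the final-stage sample size exceeds $t$. Hence

$$
N\ge(t+1)(U_t-1)\quad\text{for each }t\ge n_0,\qquad N\ge\sum_{t\ge n_0}(U_t-1)^+.\tag{7}
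$$

### 4.1. Pairwise versus Separable

Define

$$
G=\frac{\sigma^2}{\delta^2}\,\nu\Big(\alpha^{-2/\nu}-(k-1)^{-2/\nu}\Big).
$$

**Theorem 2.** *In the standard setting, let $n_0\ge4$, $\alpha\le1/8$, and $\max_i\mu_i-\min_i\mu_i\le\delta$. Paulson's and the KN procedures satisfy*

$$
\max\{n_0,\ G/256\}\le\mathbb E[N]/k\le n_0+C_\nu G.
$$

*PPP satisfies*

$$
\max\{n_0,\ (k-1)^{2/\nu}G/200\}\le\mathbb E[N]/k\le n_0+4(k-1)^{2/\nu}G,
$$

*where the lower bound holds for any number of workers and the upper bound for one worker.*

*Proof.* Write $A=\alpha^{2/\nu}$, $K=(k-1)^{2/\nu}$, and $q=1-A/K$. Then $G=\sigma^2\nu q/(A\delta^2)$ and $KG=\sigma^2\nu H/\delta^2$.

The first upper bound is Theorem 1. In PPP, a survivor $i\ne i^*$ satisfies

$$
Y_i(t)+h^2S_i^2\ge Y_{i^*}(t)-h^2S_{i^*}^2+\lambda t\ge Y_i(t)-h^2S_i^2+\lambda t,
$$

so $\lambda t\le2h^2S_i^2$. For $n\ge2$, therefore, $T_{(n)}-n_0$ is at most $2h^2/\lambda$ times the $(n-1)$th largest $S_i^2$. Since $T_{(1)}=T_{(2)}$, we get $N\le kn_0+(4h^2/\lambda)\sum_iS_i^2$, which gives the second upper bound.

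For the lower bounds, the walk $Y_j(s)-Y_i(s)+\lambda s$ has drift at most $3\delta/2$ and step variance $2\sigma^2$. For $\theta>0$, the maximal inequality for its exponential supermartingale gives

$$
\mathbb P\Big(\max_{s\le t}\,[Y_j(s)-Y_i(s)+\lambda s]>a\Big)\le e^{-\theta a+\psi t},\qquad\psi=\tfrac32\theta\delta+\theta^2\sigma^2.\tag{8}
$$

By independence, we may let $a$ depend on the first-stage residuals when we restrict to $s\ge n_0$.

For Paulson's and the KN procedures, take $\theta=4A\delta/\sigma^2$, so that $\psi\le22A\delta^2/\sigma^2$. The $\chi^2$ moment generating function gives

$$
(k-1)\,\mathbb Ee^{-\theta h^2S_{ij}^2}=\Big(\frac K{1+8(K-A)}\Big)^{\nu/2}\le(1+7q)^{-\nu/2}\le8^{-q\nu/2}.
$$

For $t=\lfloor G/64\rfloor$ we have $e^{\psi t}\le2^{q\nu/2}$. Thus $i$ is unsafe with probability at most $2^{-q\nu}$. This is below $1/4$, because $q\nu\ge\nu(1-8^{-2/\nu})\ge9/4$.

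For PPP, take $\theta=\delta/\sigma^2$ and $t=\lfloor KG/50\rfloor$. Then $\psi t\le\nu H/20$ and $(k-1)\mathbb Ee^{-\theta h^2S_j^2}=\alpha$. On the event $S_i^2\ge\sigma^2/10$ we have $\theta h^2S_i^2\ge\nu H/20$. By Chernoff's bound, this event fails with probability at most $(e^{0.9}/10)^{\nu/2}<1/8$. Again $i$ is unsafe with probability at most $1/4$.

In both cases $\mathbb E[U_t-1]\ge3k/4-1\ge k/4$, and (7) applies. If $t<n_0$, the claim already follows from $N\ge kn_0$. □

Theorem 2 covers the slippage configuration, in which one mean exceeds the common value of the others by $\delta$. Whenever $G\ge n_0$, the replacement multiplies the expected sample size by $(k-1)^{2/\nu}$, up to absolute constants. This factor is about $1.3$ for $n_0=50$ and $k=1{,}000$, the largest case in which Zhong et al. (2022) compare the two procedures. That is consistent with the small difference they observe. For $n_0=10$ and $k=10^6$, the factor is about $21.5$.

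REMARK 1. If $\sigma^2$ is known, $h^2S_{ij}^2$ is replaced by $a=(2\sigma^2/\delta)\log((k-1)/\alpha)$. Then (8) with $\theta=\delta/\sigma^2$ shows that each alternative is safe through time $a/(5\delta)$ with probability at least $1-\alpha$. So the familiar $k\log k$ lower bound is correct for known variances. For large $k$, the procedure does better by estimating a variance that it already knows.

### 4.2. Smaller First Stages

The next lemma is used here and in Section 5.

**Lemma 2.** *In the standard setting, fix $\nu$ and $\alpha$, and for $z>0$ let $p_k(u,z)=(k-1)\,\mathbb P(h^2\|u_j-u\|^2<z)$. Then $p_k(u,z)/z^{\nu/2}$ is bounded over all $k$, $u$, and $z$. As $k\to\infty$, it converges, uniformly on bounded sets of $(u,z)$, to*

$$
\kappa(u)=\frac{\alpha\,(\delta/\sigma^2)^{\nu/2}}{\Gamma(1+\nu/2)}\exp\Big(-\frac{\nu\|u\|^2}{2\sigma^2}\Big).
$$

*Proof.* The event places $u_j$ in a ball of volume $(\pi z/h^2)^{\nu/2}/\Gamma(1+\nu/2)$. The density of $u_j$ is bounded and continuous, and $(k-1)h^{-\nu}\to\alpha(2\delta/\nu)^{\nu/2}$. □

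**Proposition 1.** *In the standard setting with $\max_i\mu_i-\min_i\mu_i\le\delta$ and $n_0\in\{2,3\}$, Paulson's and the KN procedures have $\mathbb E[N]/k\to\infty$.*

*Proof.* Fix $t\ge n_0$ and let $D_j=\max_{n_0\le s\le t}(Y_j(s)-Y_i(s)+\lambda s)^+$. Then $\mathbb ED_j^{\nu/2}\le Ct^{\nu/2}$ for a constant $C$. By Lemma 2 and the union bound, the limit superior of the probability that $i$ is unsafe, given $u_i$, is at most $C\kappa(u_i)t^{\nu/2}$.

This is below $1/2$ when $Q=\nu\|u_i\|^2/\sigma^2$ exceeds $\nu\log t+C'$, for another constant $C'$. By (7) and Fatou's lemma,

$$
\liminf_{k\to\infty}\frac{\mathbb E[N]}k\ge\frac12\sum_{t\ge n_0}\mathbb P(Q>\nu\log t+C').
$$

Since $Q$ is $\chi^2_\nu$, we have $\mathbb Ee^{Q/\nu}=\infty$ for $\nu\le2$, so the series diverges. □

## 5. Choosing the First-Stage Sample Size

Theorem 2 suggests taking $n_0$ proportional to $\log(1/\alpha)$. In this regime we can find the leading constant. For $\beta>0$, let

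$$
\tau(\beta)=\max_{y>0}\frac{2\beta+1+\log y}{y(1+y)}.
$$

**Theorem 3.** *In the standard setting, fix $\sigma$, $\delta$, $D\ge0$, and $\beta$ with $\sigma^2\tau(\beta)\ge\delta^2$. Let $\alpha\to0$ and $n_0\to\infty$ with $\log(1/\alpha)/n_0\to\beta$. For Paulson's and the KN procedures, the lower and upper limits as $k\to\infty$ of $\sup_{\mu\in[-D,D]^k}\mathbb E[N]/k$ both equal*

$$
(1+o(1))\,\tau(\beta)\,n_0\,\sigma^2/\delta^2.
$$

The lower bound is a first-moment calculation. For the upper bound, we must show that an alternative is threatened by a rival that has not itself been eliminated.

*Proof.* Rescale so that $\delta=1$. We write $o_k(1)$ for terms that vanish as $k\to\infty$ with $\nu$ and $\alpha$ fixed. The symbols $o(1)$ and $o(\nu)$ refer to the subsequent limit $\nu\to\infty$. All of them are uniform in the means.

Let $\tau=\tau(\beta)$, let $y$ be the maximizer, and put $t_*=\sigma^2\tau\nu$ and $z_0=\sigma^2e^{2\beta}\nu/2$. The first-order condition is $\tau y(1+2y)=1$. Combined with the definition of $\tau$, it gives

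$$
z_0=t_*\,(y+\tfrac12)\,e^{-\tau y^2}.\tag{9}
$$

Since $\tau y^2=y/(1+2y)<\log(1+2y)$, the ratio $t_*/(2z_0)$ is a constant less than one.

Call $u$ *typical* if $|\nu\|u\|^2/\sigma^2-\nu|\le\nu^{2/3}$. Each $u_i$ is typical with probability $1-o(1)$, and Stirling's formula gives $\kappa(u)=z_0^{-\nu/2}e^{o(\nu)}$ for typical $u$. Define

$$
\Lambda_s(a)=\frac1k\sum_{j=1}^k\mathbb E\left[\left(\frac{(Y_j(s)-a+s/2)^+}{z_0}\right)^{\nu/2}\right].
$$

Suppose that $u$ is within $o_k(1)$ of a typical point, $n_0\le s\le2t_*$, and $a=\mathcal O(\nu)$. Lemma 2 and the boundedness of the means give

$$
\mathbb E\,\#\{j:h^2\|u_j-u\|^2<Y_j(s)-a+s/2\}=\Lambda_s(a)\,e^{o(\nu)}+o_k(1).\tag{10}
$$

The same holds if both sides are restricted to an event determined by the path of $Y_j$, or if one or two indices are omitted. Also, by Kolmogorov's inequality, with probability $1-o(1)$,

$$
|Y_i(s)-\mu_is|\le\nu^{2/3}\quad\text{for all }s\le2t_*.\tag{11}
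$$

*Lower bound.* Let all means be zero. The inequality $(z^+)^{\nu/2}\le(\nu/(2e\theta))^{\nu/2}e^{\theta z}$ with $\theta=y/\sigma^2$ yields

$$
\Lambda_s(a)\le\exp\Big\{\frac{y(1+y)(s-t_*)}{2\sigma^2}-\frac{ya}{\sigma^2}\Big\}.
$$

For fixed $\varepsilon>0$, $s\le(1-\varepsilon)t_*$, and $a=-\nu^{2/3}$, this is exponentially small in $\nu$. By (10), (11), and a union bound over $s$, each alternative is safe through $(1-\varepsilon)t_*$ with probability $1-o(1)-o_k(1)$. The lower bound follows from (7), or from $N\ge kn_0$ if $(1-\varepsilon)t_*<n_0$.

*Upper bound.* Fix small $\varepsilon,\eta>0$ and let $t_1=\lceil(1+\varepsilon)t_*\rceil$, which is at least $n_0$ for large $\nu$. Shift the means so that the $\lceil\eta k\rceil$th largest is zero. Since $\varepsilon$ is small, we can choose constants $\gamma,b_1>0$ such that, for large $\nu$,

$$
\gamma t_1\le\varepsilon t_*/4,\qquad(\gamma+\tfrac12)\,t_1\le e^{-b_1}z_0.\tag{12}
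$$

We show that an alternative with $\mu_i\le0$ has $T_i\le t_1$ with probability $1-o(1)-o_k(1)$.

*Step 1: a critical time.* At least $\eta k$ alternatives have $\mu_j\ge0$. Each of them has $Y_j(t_1)\ge yt_*$ with probability at least $e^{-\tau y^2\nu/2-o(\nu)}$. By (9) and (12),

$$
\Lambda_{t_1}(\gamma t_1)\ge\eta\,e^{-o(\nu)}\Big(1+\frac{\varepsilon}{4y+2}\Big)^{\nu/2}\to\infty.
$$

By Gaussian tails, there is a constant $L$ such that the events $Y_j(s)>L\nu$ contribute at most $e^{-\nu}$ to $\Lambda_s(\gamma s)$, for all $s\le t_1$. Choose a constant $b_2>0$ with $1+\gamma\nu/(2L\nu+t_1)\ge e^{b_2}$ for large $\nu$, and let $\rho=\min\{b_1,b_2,1\}/4$.

Let $s^*$ be the first $s\in[n_0,t_1]$ with $\Lambda_s(\gamma s)\ge e^{-\rho\nu}$. This time exists for large $\nu$, and it is not random.

*Step 2: many attackers.* Call $j\ne i$ an *attacker* of $i$ if

1. $2\gamma s^*\le Y_j(s^*)\le L\nu$;
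2. $Y_j(s)\ge\gamma s$ for $n_0\le s<s^*$;
3. $h^2S_{ij}^2<Y_j(s^*)-\nu^{2/3}+s^*/2$.

By (12), the events $Y_j(s^*)<2\gamma s^*$ contribute at most $e^{-2\rho\nu}$ to $\Lambda_{s^*}(\gamma s^*)$. Hence the events in condition 1 contribute at least $e^{-\rho\nu}/2$.

On these events, lowering $a$ from $\gamma s^*$ to $\nu^{2/3}$ adds at least $\gamma\nu/2$ to a numerator that is at most $L\nu+t_1/2$. This multiplies their contribution by at least $e^{b_2\nu/2}\ge e^{2\rho\nu}$.

Given $Y_j(s^*)\ge2\gamma s^*$, condition 2 fails only if the centered Gaussian bridge falls below $-\gamma\nu$, which has probability $o(1)$. By (10), given a typical $u_i$, the number of attackers has mean $\xi\ge e^{\rho\nu-o(\nu)}-o_k(1)$. It is a sum of independent indicators, so it is at least $\xi/2$ with probability at least $1-4/\xi$.

*Step 3: an attacker survives.* An attacker $j$ has $u_j$ within $o_k(1)$ of $u_i$. Condition on $u_i$, $u_j$, and the path of $Y_j$. By condition 2, (10), and the definition of $s^*$, the probability that a third alternative threatens $j$ before $s^*$ is at most $t_1e^{-\rho\nu+o(\nu)}+o_k(1)$. By Markov's inequality, with probability $1-o(1)-o_k(1)$, fewer than $\xi/2$ attackers are threatened in this way.

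On (11), alternative $i$ itself can threaten an attacker $j$ before $s^*$ only if $h^2S_{ij}^2<t_1/2$. By Lemma 2 and (12), the expected number of such $j$ is $o(1)+o_k(1)$.

Thus, with probability $1-o(1)-o_k(1)$, some attacker $j$ is never threatened before $s^*$, and (11) holds for $i$. Conditions 1 and 3 show that $j$ threatens $i$ at $s^*$ and that $Y_j(s^*)>Y_i(s^*)$. Hence $T_i\le s^*\le t_1$.

*Step 4: the remaining alternatives.* The number $B$ of alternatives with $T_i>t_1$ has $\mathbb EB\le(\eta+o(1)+o_k(1))k$. Apply (6) with $M_n\le(\sum_iS_i^4/n)^{1/2}$. For $\nu\ge8$, this gives

$$
N\le kt_1+Bn_0+32c_\nu\frac{h^2}\lambda\,B^{1/2-2/\nu}\Big(\sum_iS_i^4\Big)^{1/2}.
$$

We have $h^2/\lambda\le\nu\alpha^{-2/\nu}k^{2/\nu}$. By the Cauchy–Schwarz and Jensen inequalities, the last two terms have expectation at most $C\nu k(\mathbb EB/k)^{1/4}$, where $C$ does not depend on $\varepsilon$ or $\eta$. Letting $\varepsilon,\eta\to0$ completes the proof. □

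**Corollary 2.** *In the standard setting with $\sigma\ge\delta$, take*

$$
n_0=\Big\lceil\frac{2(e+2)}{e+1}\log\frac1\alpha\Big\rceil.
$$

*In the limit of Theorem 3, the worst-case expected sample size per alternative of Paulson's and the KN procedures is*

$$
\Big(\frac{2e^2}{e+1}+o(1)\Big)\frac{\sigma^2}{\delta^2}\log\frac1\alpha,
$$

*and no other $\beta$ covered by Theorem 3 gives a smaller constant. For every valid procedure, even one that knows $\sigma$, the corresponding constant is at least $2$.*

*Proof.* Taking $y=1/e$ shows that $\tau(\beta)/\beta\ge2e^2/(e+1)$ for all $\beta$. Now let $\beta=(e+1)/(2(e+2))$ and $\tau=e^2/(e+2)$, so that $\tau>1$. The concave function $2\beta+1+\log y-\tau y(1+y)$ and its derivative both vanish at $y=1/e$. Hence $\tau(\beta)=\tau$, and equality holds.

The last claim is the standard change-of-measure bound (Mannor and Tsitsiklis 2004). Let all means be zero, assume $\mathbb E[N]<\infty$, and let $p_i$ be the probability of selecting $i$. Raising $\mu_i$ to $\delta$ makes this probability at least $1-\alpha$. By Lemma 1 of Kaufmann et al. (2016), $\mathbb E[T_i]\delta^2/(2\sigma^2)$ is at least the Bernoulli relative entropy between the two probabilities. That in turn is at least $(1-p_i)\log(1/\alpha)-\log2$. Summing over $i$ gives the claim. □

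The ratio of the two constants is $e^2/(e+1)\approx1.987$, attained at $n_0\approx2.54\log(1/\alpha)$. The worst case here includes tied means, where a procedure must still stop although the indifference-zone assumption fails.

## 6. New Procedure and Statistical Analysis

Theorem 1 uses only comparisons between nearby points $u_i$, and nearby points can be found with a grid. We combine such a grid with the single pivot of Zhong et al. (2022).

### 6.1. The Procedure

**The Cell-Screened Paulson's Procedure (CSP)**

**Step 1. (Input):** Choose $\alpha$, $\delta$, $\lambda$, and $n_0\ge4$, and compute $h^2$ from (1).

**Step 2. (Initialization):** Take $n_0$ observations from every alternative and store $u_1,\dots,u_k$. Set $\mathcal I=\{1,\dots,k\}$ and $t=n_0$.

**Step 3. (Screening):**

a. Let $r=\sqrt{\lambda t/h^2}$, and partition $\mathbb R^\nu$ into half-open cubes of side $r/\sqrt\nu$. Among the members of $\mathcal I$ whose points lie in the same cube, keep only the one with the largest $Y_i(t)$.

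b. Let $i^*$ maximize $Y_i(t)-2h^2S_i^2$ over the remaining members. Remove every member that $i^*$ threatens according to (2).

**Step 4. (Stopping Rule):** If $|\mathcal I|=1$, select its member. Otherwise, take one more observation from each member, increase $t$ by one, and return to Step 3.

A round takes fewer than $2|\mathcal I|$ comparisons, $|\mathcal I|$ hash-table lookups, and $\mathcal O(n_0|\mathcal I|)$ arithmetic operations. Only occupied cubes are stored, and no table of pairwise variances is formed.

### 6.2. Statistical Validity and Sample Size

**Theorem 4.** *CSP is valid, with or without CRNs. For all means, it satisfies (5) with $C_\nu$ replaced by $39C_\nu$ and $\bar\sigma^2=\max_i\sigma_i^2$.*

*Proof.* Two points in one cube satisfy $h^2S_{ij}^2<\lambda t$. So every removed alternative is threatened in the sense of (2), in Step 3a as well as in Step 3b.

Let alternative $k$ be the best, by at least $\delta$. A normal random walk with drift $\Delta<0$ and step variance $v$ ever exceeds $a>0$ with probability at most $e^{2\Delta a/v}$ (Paulson 1964). Hence $j$ ever threatens $k$ with probability at most

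$$
\mathbb E\exp\Big(-\frac{2(\delta-\lambda)h^2S_{jk}^2}{\sigma_{jk}^2}\Big)=(1+H)^{-\nu/2}=\frac\alpha{k-1}.
$$

Bonferroni's inequality gives validity, once we know that the procedure stops.

Consider $n\ge2$ survivors of the screening at time $t$, and let $M$ be the average of their $S_i^2$. Each survivor $i\ne i^*$ satisfies

$$
\lambda t\le Y_i(t)-Y_{i^*}(t)+2h^2(S_i^2+S_{i^*}^2)\le4h^2S_i^2.
$$

So the procedure stops, and $r^2\le8M$.

The survivors occupy distinct cubes, over which the average of $\|x\|^2$ is at most $2M+2r^2\le18M$. Lemma 1(a) gives $r^2n^{2/\nu}\le36\pi eM\le39\cdot8c_\nu M$. This replaces Lemma 1(b) in the proof of Theorem 1, and the rest of that proof is unchanged. □

For fixed parameters and bounded variances, CSP therefore needs only $\mathcal O(k)$ observations, comparisons, and hash-table lookups in expectation over the entire run.

## 7. Conclusions

For normal outputs with bounded variances and a fixed $n_0\ge4$, Paulson's and the KN procedures are sample optimal as they stand. They owe this to the randomness of their pairwise variance estimates. Separating those estimates, as PPP does, costs a factor of order $k^{2/(n_0-1)}$ in the standard slippage configuration. Cell screening recovers the linear sample size with a linear number of comparisons.

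Our results concern the total sample size rather than the number of rounds, and the last few survivors may still be sampled for a long time. The quantity $G$ also levels off only when $\log k$ is comparable to $n_0$. We have run no numerical experiments, and the best choice of $n_0$ at practical problem sizes remains to be measured.
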